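# Changing the Training Data Distribution in Stages Can Steer a Cubic CNN to Almost Any Weights: Sharp Thresholds and Stage Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Which networks can gradient descent be made to find by changing only how often it sees each clean training example? Nguyen, Haddad, Gan and Mirzasoleiman showed, for a two-layer cubic CNN, that modified data can imitate the direction of one step of sharpness-aware minimization (SAM). We determine how far this idea extends for gradient flow on the same network.

We prove that if training on one example at a time can move a single filter between any two nonzero vectors, then it can move $J$ filters from almost any initialization to almost any target, up to their order. This needs the patch dimension $d$ to exceed the number of patches. For a fixed dataset, $\Theta(J)$ stages of reweighting are necessary and sufficient.

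For their data distribution with isotropic noise of scale $\sigma_p$, bounded features and $N\le\mathrm{poly}(d)$ examples, this universality has two sharp thresholds, neither depending on the width. It requires $N>2d$ and a slow-feature strength below $\sigma_p(32\log N/d)^{1/6}$. In that regime a data schedule reproduces the final weights of SAM, at any radius, to any accuracy. Universality fails with one stage in an overparameterized network, with a constant upsampling factor when the fast feature has constant strength, and with noise orthogonal to the features. Our results concern reachability and give no bound on training time.

## 1 Introduction

An overparameterized network has many solutions with zero training error, and the optimizer decides which one is found. Nguyen et al. [1] proposed making this decision through the data instead. They compared gradient descent (GD) with SAM [2] on a two-layer CNN with a fast-learnable and a slow-learnable feature. Their Theorem 3.5 states that amplifying the slow feature makes one normalized GD step agree with one normalized SAM step. This motivates their method USEFUL, which duplicates a subset of the examples and retrains. They also suggest that resampling in several stages should do better.

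Their theorem concerns one step, it matches only a direction, and it edits the inputs rather than their frequencies. The strongest possible improvement would say that changing frequencies alone can lead GD to the *final weights* of SAM, or of any other algorithm. There are reasons to doubt this. At any moment, $N$ examples offer only $N$ directions in a much larger parameter space. Moreover, a clean example can be learned but cannot be given a negative weight, so these directions cannot be reversed.

In this work, we show that the strongest improvement nevertheless holds for gradient flow, and we locate where it stops holding.

First, we reduce every width to width one. If one filter can be steered between any two nonzero vectors, then $J$ filters can be steered from almost any initialization to almost any target in $O(J)$ stages. The constant depends only on the dataset.

Second, we analyze one filter for the distribution of [1], with its Gaussian noise left isotropic. This gives sharp thresholds in the sample size and in the strength of the slow feature.

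Third, we prove lower bounds. Hitting a typical target takes at least $Jd/N$ stages. With a fast feature of constant strength, universality needs upsampling factors of order at least $\sqrt{d/\log N}$. Finally, the proofs in [1] simplify the model by making the noise orthogonal to the features. Under that simplification no schedule reaches the weights of small-radius SAM flow, even with two filters.

## 2 Related Works

**Imitating SAM through the data.** Following [1], Nguyen et al. [3] replaced duplicates by synthetic images and compared the early updates of SAM and GD. Gangavarapu et al. [4] carried the approach to transformers. These works study how evenly features are learned. We study the set of attainable final weights.

**Limits of reweighting.** Byrd and Lipton [5] observed that the effect of fixed importance weights fades during training. Zhai et al. [6] showed that dynamic weights converging to positive limits give essentially the unweighted solution, for linear models and for wide networks in the kernel regime. Our schedules leave that regime, whatever the width.

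**Distinction from Existing Settings.** Three other lines of work are close to ours.

(1) *Data ordering and machine teaching.* Shumailov et al. [7] showed that ordering clean data can implant chosen behavior, by selecting batches whose gradients approximate a desired gradient. Lessard et al. [8] treat sequential teaching as optimal control. We share the control viewpoint. However, we allow $Jd\gg N$, where most gradients cannot be matched by any batch.

(2) *Ensemble controllability.* Agrachev and Sarychev [9] and Agrachev and Letrouit [10] move many points with one control. Their controls take both signs, so a rank condition on Lie brackets suffices. Ours are nonnegative, and the rank condition does not suffice. We use it only to pass from approximate to exact reachability.

(3) *Invariants of training.* Marcotte et al. [11] and Zhao et al. [12] use Lie algebras to find constraints that hold for every dataset. We ask what is reachable forward in time on one given dataset. Proposition 3.7 uses a conservation law in their spirit.

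We also borrow the observation that under polynomial activations one filter outruns the others. It comes from the tensor-power analysis of Allen-Zhu and Li [13].

## 3 Theoretical Analysis: When Reweighting Reaches Almost Every Solution

We give the model in Sec. 3.1 and define schedules in Sec. 3.2. Sec. 3.3 contains the reachability results and Sec. 3.4 the lower bounds.

### 3.1 Theoretical Settings

**Notation.** "Null" and "almost every" refer to Lebesgue measure. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. Vectors *positively span* $\mathbb R^d$ if every vector is a nonnegative combination of them.

**Two-layer nonlinear CNN.** An input has $P$ patches $x^{(1)},\dots,x^{(P)}\in\mathbb R^d$, and we assume $d>P$ throughout. As in [1], the network with filters $W=(w_1,\dots,w_J)$ is
$$f(x;W)=\sum_{j=1}^J\sum_{p=1}^P\langle w_j,x^{(p)}\rangle^3 .$$
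Reordering the filters does not change $f$.

**Data distribution.** Our first theorem applies to arbitrary data. The thresholds concern the following distribution.

**Definition 3.1** ([1, Definition 3.1], with $P=3$). Let $v_e,v_d$ be orthonormal and $0<\beta_d<\beta_e$. An example from $\mathcal D(\beta_e,\beta_d,\alpha)$ has a uniform label $y\in\{\pm1\}$ and three patches:

- the slow feature $\beta_d\,y\,v_d$;
- the fast feature $\beta_e\,y\,v_e$ with probability $\alpha$, and $0$ otherwise;
- independent noise $\xi\sim\mathcal N(0,\sigma_p^2I_d/d)$.

We call an example *fast* if it contains the fast feature, and *slow* otherwise. In asymptotic statements, $\sigma_p>0$ and $\alpha\in(0,1)$ are fixed, $\beta_e=O(1)$, and the $N\le \mathrm{poly}(d)$ examples are independent.

### 3.2 Reweighted Risk Minimization: One-shot vs Multi-stage

Let $D=\{(x_i,y_i)\}_{i=1}^N$. For a probability vector $\pi$ on the examples, put
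$$\mathcal L_\pi(W)=\sum_{i=1}^N\pi_i\log\big(1+e^{-y_if(x_i;W)}\big).$$
A *stage* runs $\dot W=-\nabla\mathcal L_\pi(W)$ for a finite time with one fixed $\pi$. It is *pure* if $\pi$ is supported on one example. A *schedule* is a finite sequence of stages, and may depend on the data, the initialization and the target. In the small-step limit, the final run of USEFUL is one stage with $\max_i\pi_i\le2\min_i\pi_i$.

**Definition 3.2.** The dataset $D$ is *steerable* if, for $J=1$, pure stages can take any nonzero filter to any other nonzero filter. It is *universal at width $J$* if, from almost every initialization, schedules come arbitrarily close to every $W^\star\in(\mathbb R^d)^J$, up to the order of the filters.

### 3.3 What a Data Schedule Can Reach

**Theorem 3.3 (One filter suffices).** *Let $D$ be steerable. There is a constant $C_D$, depending only on $D$, such that for every width $J$ and almost every initialization, the following hold up to the order of the filters.*

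1. *Every target can be approached to any accuracy with at most $C_DJ$ pure stages.*
2. *Every target outside a null set, which depends only on $D$ and $J$, is reached exactly with at most $C_DJ$ pure stages.*

**Discussion.** The dataset stays fixed as the width grows, so the theorem covers arbitrarily overparameterized networks. The number of stages does not depend on the accuracy. A Gaussian initialization of any scale qualifies almost surely. The proof is outlined in Sec. 4 and given in Appendix A.1.

**Theorem 3.4 (Sharp thresholds).** *Draw $D$ from $\mathcal D(\beta_e,\beta_d,\alpha)$, fix $\varepsilon\in(0,1)$, and let*
$$\beta^\star=\sigma_p\Big(\frac{32\log N}{d}\Big)^{1/6}.$$

1. *If $N\ge(2+\varepsilon)d$ and $\beta_d\le(1-\varepsilon)\beta^\star$, then w.h.p. $D$ is steerable, and hence universal at every width.*
2. *If $N\le(2-\varepsilon)d$ or $\beta_d\ge(1+\varepsilon)\beta^\star$, then w.h.p. $D$ is universal at no width.*

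**Discussion.** The noise patches do the steering. The first threshold is where they begin to positively span $\mathbb R^d$. The second is where one noise patch becomes able to pull a filter away from $v_d$. The strength of the fast feature enters neither. The proof is in Appendices A.2 and A.3.

**Corollary 3.5 (Reproducing any optimizer).** *In case 1 of Theorem 3.4, the following holds w.h.p. over $D$, for every $J$ and almost every initialization. Let $W^\star$ be any weights, for instance the iterate of SAM with any radius, learning rate and number of steps, and let $\delta>0$. For every sufficiently small learning rate, there is a sequence of training examples on which SGD with batch size one ends within $\delta$ of a reordering of $W^\star$. The sequence has at most $C_DJ$ blocks, each repeating one example.*

*If also $\beta_d\sqrt d\to\infty$, one such sequence gives test error $o(1)$ and another gives test error $1-o(1)$.*

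Thus, in this regime, no optimizer finds a solution that ordering the clean data cannot approximate.

### 3.4 What a Data Schedule Cannot Reach

USEFUL uses one stage and a small upsampling factor. Each restriction rules out universality of the kind above.

**Theorem 3.6 (Stages and upsampling factors).**

1. *For every dataset and initialization, the weights reached with at most $s$ stages form a null set whenever $s<Jd/N$.*
2. *Draw $D$ from $\mathcal D(\beta_e,\beta_d,\alpha)$ with $N\ge d$. Allow only stages with $\max_i\pi_i\le k\min_i\pi_i$, where*
$$1\le k\le\frac{\alpha\beta_e^3}{22\,\sigma_p^3}\sqrt{\frac d{\log N}} .$$
*Then w.h.p. universality fails at every width, however many stages are used.*

**Discussion.** Part 1 and Theorem 3.3 show that, on a fixed steerable dataset, hitting a typical target takes $\Theta(J)$ stages. Part 1 applies to almost every member of any open set of networks, such as those that classify the training set correctly. Part 2 and the $\beta^\star$ obstruction in Theorem 3.4 exclude targets anti-aligned with a feature. They limit universality and make no claim that good classifiers are unreachable.

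**Proposition 3.7 (Orthogonal noise excludes SAM).** *In Definition 3.1, suppose instead that all noise patches are orthogonal to $v_d$. Let $J\ge2$, let the initial values $b_j=\langle w_j,v_d\rangle$ be distinct and nonzero, and let $0<\rho\le\max_jb_j$. Consider the SAM flow*
$$\dot W=-\nabla\mathcal L\big(W+\rho\nabla\mathcal L(W)/\|\nabla\mathcal L(W)\|_F\big)$$
*for the unweighted loss $\mathcal L$. At each positive time for which it exists, its weights lie outside the closure of the set that schedules reach from the same initialization, even up to order. This remains true if every stage may also change $\beta_d$.*

**Remark.** In the orthogonal model, then, the one-step agreement in [1, Theorem 3.5] cannot be extended to an agreement of endpoints. The small correlations between noise and features are essential for Corollary 3.5.

## 4 Method: Escape, Park, Merge and Split

We outline the construction behind Theorem 3.3. During a pure stage, all filters follow the same quadratic vector field. A filter of norm $R$ therefore moves on a time scale $1/R$.

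**Step 1: Escape.** Train on one example until one filter is far larger than the rest. This filter can now be steered anywhere at its own scale while the others barely move.

**Step 2: Park.** Before training on an example, steer the large filter to be orthogonal to all patches of that example. It then stays still, and the remaining filters behave as a narrower network. Induction on this step alone would use exponentially many stages, because each parked filter multiplies the count.

**Step 3: Merge.** Let a second filter escape, and bring both back along the same ray. They return arbitrarily close to each other, and then follow any fixed schedule as if they were one filter. Apply the schedule for $J-1$ filters.

**Step 4: Split.** Let the pair escape again. Its small offset is amplified, and the two filters can be placed one after the other. Merging and splitting add a bounded number of stages, so the total is linear in $J$.

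## 5 Conclusion

We showed that, for gradient flow on a cubic CNN, multi-stage reweighting of a steerable dataset reaches almost every solution with a number of stages linear in the width. For the distribution of [1] with isotropic noise, we found the sharp thresholds for this behavior. The schedules pass through very large weights, and we have estimated neither their duration nor $C_D$. Whether a schedule of polynomial duration can reproduce SAM remains open.

## A Formal Proofs

**Notation.** Put
$$g_i(w)=y_i\sum_p\langle w,x_i^{(p)}\rangle^3,\qquad V_i=\tfrac13\nabla g_i,\qquad \ell_i=\mathrm{sigmoid}(-y_if(x_i;W))\in(0,1).$$
During a stage,
$$\dot w_j=3\sum_i\pi_i\ell_iV_i(w_j).\tag{1}$$
Let $\phi_i^t$ be the flow of $V_i$, and let $\tau_i(w)\in(0,\infty]$ be the forward lifetime of $w$.

A *word* is a sequence $\omega=((i_1,t_1),\dots,(i_m,t_m))$ with all $t_r\ge0$. Its *length* is $m$ and its *cost* is $\sum_rt_r$. The map $\Phi_\omega=\phi_{i_m}^{t_m}\circ\dots\circ\phi_{i_1}^{t_1}$ is an analytic diffeomorphism between open sets, and we apply it to tuples filter by filter.

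The factor $3\ell_i$ in (1) is positive, continuous and common to all filters. So whenever $\Phi_\omega(W)$ is defined, it is reached from $W$ by $m$ pure stages.

Each $V_i$ is homogeneous quadratic, so $\|V_i(w)\|\le M\|w\|^2$ for some $M$. We use four facts.

- **Scaling.** $\phi_i^{t/R}(Rw)=R\phi_i^t(w)$ for $R>0$.
- **Reversal.** $\phi_i^{-t}(w)=-\phi_i^t(-w)$. Hence if a word takes $w$ to $w'$, the reversed word takes $-w'$ to $-w$.
- **Cheap words.** If $w_n\to w\in\mathbb R^d$ and the cost of $\omega_n$ tends to $0$, then $\Phi_{\omega_n}(w_n)$ is eventually defined and tends to $w$.
- **Parking lines.** Since $d>P$, some unit vector $\zeta_i$ is orthogonal to all patches of example $i$. Then $V_i$ vanishes on $\mathbb R\zeta_i$.

### A.1 Proof of Theorem 3.3

By steerability some $g_i$ is nonzero. Fix it and write $g,V,\phi,\tau$ without the index. Let $\nu$ maximize $g$ on the unit sphere. Then $V(\nu)=\lambda\nu$ with $\lambda=g(\nu)>0$, and
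$$\phi^t(r\nu)=\frac{r\nu}{1-\lambda rt}\quad(r\in\mathbb R),\qquad\tau(r\nu)=\frac1{\lambda r}\quad(r>0).\tag{2}$$

**Lemma A.1 (Uniform steering).** *There is an integer $K$ such that any nonzero $w$ is taken to any nonzero $w'$ by a word of length at most $K$ and cost at most $K/\min(\|w\|,\|w'\|)$.*

*Proof.* Let $A_n$ be the set of endpoints, starting from $\nu$, of words with length and cost at most $n$ whose trajectories stay in the closed ball of radius $n$. These sets are compact and cover $\mathbb R^d\setminus\{0\}$. By Baire's theorem one of them contains an open ball.

For any $w'\ne0$, some word takes the center of that ball to $w'$, and so maps a neighborhood of the center onto a neighborhood of $w'$. By compactness, all unit vectors are reached from $\nu$ with bounded length and cost. By reversal, all unit vectors reach $-\nu$ with the same bounds, and one further word takes $-\nu$ to $\nu$. So any two unit vectors are joined with length and cost at most some $K_0$.

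If $\|w\|\le\|w'\|$, follow $w\mapsto\|w\|\nu\mapsto\|w'\|\nu\mapsto w'$, using scaling and (2). Otherwise use $-\nu$ in place of $\nu$. The length is at most $2K_0+1$ and the cost is at most $(2K_0+1/\lambda)/\min(\|w\|,\|w'\|)$. ∎

In this subsection $O(1)$ denotes a number depending only on $K$, and statements about sequences are meant for all large $n$.

Add one point $\infty$ to $\mathbb R^d$. For a tuple $W$ of finite filters, write $W\to_sX$ if $X$ is a limit of tuples $\Phi_{\omega_n}(W)$ with each $\omega_n$ of length at most $s$. The set of such $X$ is closed. By continuity of word maps, if $W\to_sW'$ with $W'$ finite and $W'\to_mX$, then $W\to_{s+m}X$. The letter $U$ always denotes a tuple of finite filters, possibly empty.

**Lemma A.2 (Parking and landing).**

*(a) If $W\to_s(\infty,U)$ and a word $\omega$ of length $m$ is defined on $U$, then $W\to_{s+(K+1)m}(\infty,\Phi_\omega(U))$.*

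*(b) Suppose $t=\tau_i(-w)<\infty$ and $\phi_i^t(U)$ is defined. Words of length at most $K+1$ take any sequence $(q_n,U_n)\to(\infty,U)$ to a sequence tending to $(w,\phi_i^t(U))$.*

*Proof.* (a) It suffices to treat one letter $(i,t)$. Take endpoints $(q_n,U_n)\to(\infty,U)$ and steer $q_n$ to $\|q_n\|\zeta_i$. The cost tends to $0$, so the other filters still tend to $U$. Now apply $\phi_i^t$, which fixes the first filter.

(b) Take $t_n\uparrow t$. By reversal, $\phi_i^{-t_n}(w)\to\infty$. Steer $q_n$ to this point at cost tending to $0$, and apply $\phi_i^{t_n}$. ∎

Say that $W$ *sheds a filter leaving $U$* if a word of length at most $K$ takes $W$ to a tuple $(w,U_0)$, listed in a suitable order, such that $t=\tau_i(w)<\infty$ and $\phi_i^t(U_0)=U$ for some $i$. In that case, with the filters in this order:

- **(S1)** For any sequence $q_n\to\infty$, words of length at most $2K+1$ take $W$ to $(q_n,U_n)$ with $U_n\to U$.
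- **(S2)** Words of length at most $2K+1$ take any sequence tending to $(\infty,-U)$ to a sequence tending to $-W$.

For (S1), apply the given word, run $\phi_i$ for times increasing to $t$, and steer the large filter to $q_n$. For (S2), land at $(-w,-U_0)$ by Lemma A.2(b), and apply the reversed word.

**Lemma A.3 (Escape).** *Let $m\ge1$, and let $\mathcal Z\subset(\mathbb R^d)^{m-1}$ be null (empty if $m=1$). Almost every $W\in(\mathbb R^d)^m$ sheds a filter leaving some $U\notin\mathcal Z$.*

*Proof.* We may enlarge $\mathcal Z$ to a Borel null set. By Lemma B.1(c) and Fubini's theorem, almost every tuple has the following two properties for every $i$.

- The finite values among the $\tau_i(w_j)$ are distinct.
- If $\tau_i(w_j)$ is finite and $\phi_i^{\tau_i(w_j)}$ is defined on the other filters, it maps them outside $\mathcal Z$.

For the second property, fix $w_j$ and use that diffeomorphisms preserve null sets.

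Let $O$ be the open set of tuples with $g_i(w_j)>0$ for some $i,j$. On $O$ some lifetime is finite, by Lemma B.1(b). Choosing the filter of least $\tau_i$ proves the claim almost everywhere on $O$, with the empty word.

Now let $W$ have a nonzero filter $w$. Run on $W$ a word of length at most $K$ that takes $w$ to $2w$. Either the word is completed or some filter blows up first. In both cases, at some moment when all filters are finite, the norm of one has positive derivative. Since $\frac d{dt}\|w_j\|^2=2g_i(w_j)$, a truncation $\omega$ of the word satisfies $\Phi_\omega(W)\in O$. Countably many of the open sets $\Phi_\omega^{-1}(O)$ therefore cover all nonzero tuples, and the claim holds almost everywhere on each. ∎

Write $W\to_s(\infty\gg\infty,U)$ if $W\to_s(\infty,q_n,U_n)$ for some sequences $q_n\to\infty$ and $U_n\to U$. By a diagonal argument, the set of such $U$ is closed.

**Lemma A.4 (Swap).** *If $W\to_s(q_n,\infty,U_n)$ with $q_n\to\infty$ and $U_n\to U$, then $W\to_{s+O(1)}(\infty\gg\infty,U)$.*

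*Proof.* Park the second filter and steer $q_n$ to $n\nu$ at cost tending to $0$. This gives $(n\nu,\infty,U_n')$ with $U_n'\to U$. Put $t_n=1/(2\lambda n)$. By (2), landing the second filter at $-2n\nu$ gives $(2n\nu,-2n\nu,\phi^{t_n}(U_n'))$. Running $\phi$ for further times increasing to $t_n$ gives $(\infty,-n\nu,\phi^{2t_n}(U_n'))$. The last component tends to $U$. ∎

From now on, the filters after the first may be reordered freely. The closedness statements remain true, because there are finitely many orders.

**Lemma A.5 (Merge and split).** *There is $C=O(1)$ such that, for every $m\ge0$, almost every $U\in(\mathbb R^d)^m$ is* good *in the following sense. For all $W$, $s$ and $U^\star\in(\mathbb R^d)^m$,*
$$W\to_s(\infty,U)\quad\text{implies}\quad W\to_{s+Cm}(\infty,U^\star).$$

*Proof.* We use induction on $m$. The case $m=0$ is trivial.

*Choice of a generic tuple.* Fix a word of length at most $K$ taking $-\nu$ to $\nu$. For an integer $r\ge1$, let $\omega_r$ be this word with its times divided by $r$. Put
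$$t_r=1/(\lambda r),\qquad\Theta_r=\phi^{t_r}\circ\Phi_{\omega_r}\circ\phi^{t_r}.$$
Let $\mathcal Z$ be the set of $U\in(\mathbb R^d)^{m-1}$ such that, for some $r$, $\Theta_r(U)$ is defined and not good. It is null by induction. By Lemma A.3, almost every $U_1\in(\mathbb R^d)^m$ sheds a filter leaving some $U\notin\mathcal Z$. We show that such a $U_1$ is good. Assume $W\to_s(\infty,U_1)$.

*A word for the narrower network.* The cost of $\Theta_r$ tends to $0$, so we can fix $r$ with $\Theta_r(U)$ defined, and hence good. The tuple $X=(-r\nu,\phi^{t_r}(U))$ satisfies $X\to_{K+1}(\infty,\Theta_r(U))$. Therefore
$$X\to_{C(m-1)+K+1}(\infty,U^\star)\qquad\text{for every }U^\star\in(\mathbb R^d)^{m-1}.$$
Fix $U^\star$ and $\delta>0$. Take an endpoint close to $(\infty,U^\star)$, and steer its first filter, of norm $R$, to $R\nu$. We obtain a word map $\Psi$ of length at most $C(m-1)+2K+1$ such that
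$$\Psi(X)=(R\nu,\tilde U),\qquad\hat U:=\phi^{1/(\lambda R)}(\tilde U)\text{ is defined and within }\delta\text{ of }U^\star .$$

*Merge.* By (2), $\phi^{t_r}(-n\nu)\to-r\nu$. So $\Psi\circ\phi^{t_r}$ is a diffeomorphism near $-n\nu$ for large $n$. By Lemma B.1(c), we can choose $q_n$ so close to $-n\nu$ that
$$q_n\to\infty,\qquad\tilde q_n:=\Psi(\phi^{t_r}(q_n))\to R\nu,\qquad\tau(\tilde q_n)\ne\tau(R\nu).$$
By (S1) and parking, $W\to_{s+O(1)}(\infty,q_n,U_n)$ with $U_n\to U$. For each fixed large $n$, land the first filter at $-r\nu$ and apply $\Psi$. This gives
$$W\to_{s+C(m-1)+O(1)}(R\nu,\tilde q_n,\tilde U_n),\qquad\tilde U_n\to\tilde U .$$

*Split.* By Lemma B.1(b), $\tau(\tilde q_n)\to\tau(R\nu)$. For each $n$, run $\phi$ up to the smaller of these two distinct lifetimes. One of the first two filters goes to $\infty$. The other stops at a finite point with remaining lifetime $|\tau(\tilde q_n)-\tau(R\nu)|$. By Lemma B.1(a), these points tend to $\infty$ with $n$. The remaining filters tend to $\hat U$.

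Pass to a subsequence on which the same filter escapes first, and apply Lemma A.4 if it is the second. We get $W\to_{s'}(\infty\gg\infty,\hat U)$, where $s'=s+C(m-1)+O(1)$ does not depend on $\delta$. By closedness,
$$W\to_{s'}(\infty\gg\infty,U^\star)\qquad\text{for every }U^\star\in(\mathbb R^d)^{m-1}.\tag{3}$$

*Placement.* For almost every $U_1^\star\in(\mathbb R^d)^m$, the tuple $-U_1^\star$ sheds a filter leaving some tuple $-U^\star$. Apply (S2) to the sequence given by (3), with the first filter parked. By closedness, $W\to_{s'+O(1)}(\infty,U_1^\star)$. By closedness again, this holds for every $U_1^\star$.

The $O(1)$ terms depend on neither $m$ nor $C$. Taking $C$ to be their sum completes the induction. ∎

**Proof of part 1.** By Lemmas A.3 and A.5, almost every initialization sheds a filter leaving a good tuple. List that filter first. Then $W^{(0)}\to_{CJ+O(1)}(\infty,U^\star)$ for every $U^\star$. For almost every target $W^\star$, the tuple $-W^\star$ sheds a filter. So (S2) gives $W^{(0)}\to_{CJ+O(1)}W^\star$ up to order. Closedness extends this to every target. ∎

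**Proof of part 2.** Let the fields $V_i$ act on all $J$ filters at once. We show by induction that their Lie rank is $Jd$ at some point. For $J=1$ the set $\mathbb R^d\setminus\{0\}$ is one orbit, so the rank is $d$ on it by Lemma B.5(a).

Suppose the rank is full at $U\in(\mathbb R^d)^{J-1}$. Choose word maps $\Psi_i$ with $\Psi_i(\nu)=\zeta_i$, and define
$$\Psi_{i,R}(w)=R\Psi_i(w/R),\qquad Y_{i,R}=(D\Psi_{i,R})^{-1}\,(V_i\circ\Psi_{i,R}).$$
Each $Y_{i,R}$ vanishes at $R\nu$, and so do all their brackets. Near $0$, $\Psi_i$ is analytic and $\Psi_i(w)=w+O(\|w\|^2)$. Hence $Y_{i,R}\to V_i$ with all derivatives on bounded sets as $R\to\infty$.

By scaling, $\Psi_{i,R}$ is a word map, so it preserves orbits in $(\mathbb R^d)^J$. The fields $Y_{i,R}$, acting on all filters, are therefore tangent to the orbits, as are their brackets. For large $R$, the tangent space of the orbit at $(R\nu,U)$ thus contains $\{0\}\times(\mathbb R^d)^{J-1}$. It also projects onto the first factor, by the case $J=1$. So the rank is full there.

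The brackets are polynomial, so the rank is full outside a proper algebraic set. Let $W^\star$ lie outside it. Lemma B.5(b), applied to the fields $-V_i$, gives a nonempty open set from which words of length at most $Jd$ reach $W^\star$. By part 1 we can enter a reordering of that set. Taking $C_D=C+d+O(1)$ proves both parts. ∎

### A.2 Proof of Theorem 3.4, part 1

Rescaling the patches, the weights and time, we may assume $\sigma_p=1$. Put
$$z_i=y_i\xi_i,\qquad c_N=\sqrt{2\log N/d},\qquad E=\{v_e,v_d\}^\perp,\qquad a=\langle w,v_e\rangle,\qquad b=\langle w,v_d\rangle .$$
Then $(\beta^\star)^3=4c_N$, and
$$V_i(w)=\langle w,z_i\rangle^2z_i+\beta_d^3b^2v_d+\mathbf 1\{i\text{ fast}\}\,\beta_e^3a^2v_e.\tag{4}$$
The following events hold w.h.p.

- **(E1)** For all $i$, $\|z_i\|=1+o(1)$ and $|\langle z_i,v_e\rangle|,|\langle z_i,v_d\rangle|\le c_N$. This follows from Gaussian tails whenever $d\le N\le\mathrm{poly}(d)$.
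- **(E2)** After deleting any five of the $z_i$, the rest positively span $\mathbb R^d$. By Lemma B.4 and Hoeffding's inequality, this fails with probability at most $N^5e^{-\Omega(N)}$.
- **(E3)** Some slow example $i_1\le N/2$ has $\langle z_{i_1},v_d\rangle=(1-o(1))c_N$. Take the maximum over the $\Theta(N)$ slow examples in the first half.

We also use general position, which holds almost surely. Any $d$ of the $z_i$ are linearly independent, and so are the projections onto $E$ of any six. For $i\ne i'$, the space $\mathrm{span}(v_e,v_d,z_i,z_{i'})$ has dimension four, and the projections onto it of any four other noise vectors are linearly independent.

**The core.** Let $G$ be the open set of vectors orthogonal to at most five of the $z_i$. By (E2), the vectors $\langle w,z_i\rangle^2z_i$ positively span $\mathbb R^d$ for every $w\in G$. Let $\Omega$ be the open set where the $V_i(w)$ positively span. By (4), $E\cap G\subset\Omega$.

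The set $E\cap G$ is $E$ minus finitely many subspaces of codimension six, so it is connected. Let the *core* $\mathcal C$ be the component of $\Omega$ that contains it. Both $\Omega$ and $E\cap G$ are invariant under multiplication by nonzero scalars, and hence so is $\mathcal C$.

By Lemma B.3, nonnegative combinations of the $V_i$ can follow any segment in $\mathcal C$. By Lemma B.2, words therefore take any point of $\mathcal C$ arbitrarily close to any other.

It suffices to show that *every nonzero vector is taken into $\mathcal C$ by a word*. Indeed, let $w,w'\ne0$. Then $-w'$ reaches a point of $\mathcal C$. The $V_i$ span $\mathbb R^d$ there, so by the inverse function theorem $-w'$ reaches every point of a nonempty open set $O\subset\mathcal C$. By reversal, every point of $-O\subset\mathcal C$ reaches $w'$. Finally, $w$ reaches $\mathcal C$ and then $-O$.

**Step 1: One example attracts almost all directions.** For a slow example with noise $z$, put
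$$\hat z=z/\|z\|,\qquad c=\langle\hat z,v_d\rangle,\qquad\gamma=\beta_d^3/\|z\|^3,\qquad s=\langle w,\hat z\rangle .$$
After rescaling time by $\|z\|^3$, its flow is $\dot w=s^2\hat z+\gamma b^2v_d$. Thus
$$\dot s=s^2+c\gamma b^2,\qquad\dot b=cs^2+\gamma b^2.\tag{5}$$
Apply this to example $i_1$, and let $\Pi=\mathrm{span}(\hat z,v_d)$. A unit vector of $\Pi$ is critical for $g_{i_1}$ on the circle exactly when $b\dot s=s\dot b$. Since $c>0$, this forces $b\ne0$, and $r=s/b$ solves
$$-cr^3+r^2-\gamma r+c\gamma=0 .$$
The discriminant of this cubic is
$$\gamma^2-4c\gamma+18c^2\gamma^2-4c\gamma^3-27c^4\gamma^2\le\gamma\big((1+18c^2)\gamma-4c\big)<0,$$
because $c=(1+o(1))c_N$ and $\gamma\le(4+o(1))(1-\varepsilon)^3c_N$. So there is exactly one real root. The only critical points on the circle are the maximizer $\nu$ and the minimizer $-\nu$.

Let $\nu^\perp\in\Pi$ be a unit vector orthogonal to $\nu$, and suppose $\langle w,\nu^\perp\rangle\ne0$. The flow fixes the component of $w$ orthogonal to $\Pi$. After the time change $dt'=\|P_\Pi w\|\,dt$, the direction of $P_\Pi w$ follows gradient ascent on the circle, and so tends to $\nu$. The derivative of $\log\|P_\Pi w\|$ in $t'$ then tends to a positive constant. Hence
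$$w(t)/\|w(t)\|\to\nu.\tag{6}$$

At $w=\nu$ we have $\lambda'\nu=s^2\hat z+\gamma b^2v_d$, where $\lambda'=s^3+\gamma b^3\ge1$ by comparison with $\hat z$. Since $\gamma<1$, this gives $s>0$. So $\nu$ has a positive coefficient on $z_{i_1}$, and
$$0<\langle\nu,v_d\rangle\le c+\gamma\le6c_N,\qquad|\langle\nu,v_e\rangle|\le2c_N.\tag{7}$$

**Step 2: Every nonzero vector can leave the exceptional hyperplane.** The second half of the sample is independent of $\nu$ and $\nu^\perp$. On it, w.h.p., $\langle z_i,\nu^\perp\rangle$ never vanishes, and takes both signs among the slow examples and among the fast ones.

Suppose $\langle V_i(w),\nu^\perp\rangle=0$ for all $i$ in this half. By (4), $\langle w,z_i\rangle^2\langle z_i,\nu^\perp\rangle$ is constant on each of the two groups. The signs force both constants to be $0$. Then $w$ is orthogonal to at least $d$ noise vectors, so $w=0$. A short flow therefore moves any nonzero $w$ with $\langle w,\nu^\perp\rangle=0$ off that hyperplane.

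It remains to take $\nu$ itself into $\mathcal C$. The same word then works on a neighborhood of $\nu$, so (6) and scaling finish the proof.

**Step 3: Making both feature coordinates negative.** By (7), the vectors $\nu,v_d,v_e$ are asymptotically orthonormal. Each example in the second half thus has probability bounded away from zero of being slow and satisfying
$$\langle z_i,\nu\rangle\ge d^{-1/2},\qquad\langle z_i,v_d\rangle<0,\qquad\langle z_i,v_e\rangle<0 .$$
W.h.p. such an example $i_2$ exists. Run (5) for it from $\nu$. Now $-1<c<0$ and $\gamma=O(c_N)$. By (7), the ratio $\theta=b/s$ starts in $(0,12\sqrt{2\log N}]\subset(0,\log d]$. It satisfies
$$\dot\theta=s\big[c-\theta(1-\gamma\theta+c\gamma\theta^2)\big],\qquad\dot s=s^2(1+c\gamma\theta^2).$$
For large $d$, the bracket is at most $c<0$ on $[0,\log d]$. At $\theta=-1$ it equals $(1+c)(1+\gamma)>0$. Thus $\theta$ stays in $[-1,\log d]$, and $s^2/2\le\dot s\le s^2$.

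It follows that $s$ blows up, with $\int s\,dt=\int s^2dt=\infty$. So $\theta$ becomes negative and stays negative. Also $\dot a=s^2\langle\hat z,v_e\rangle$ drives $a$ to $-\infty$. We stop at a point
$$w=w_\perp+a_0v_e+b_0v_d,\qquad a_0,b_0<0,\quad w_\perp\in E,$$
of $L=\mathrm{span}(v_e,v_d,z_{i_1},z_{i_2})$. Its coefficient on $z_{i_1}$ is still positive, so $w_\perp\ne0$.

**Step 4: Entering the core.** By general position, $L\setminus\{0\}\subset G$. Lemma B.3 gives smooth functions $u_i\ge0$ on $G$ with
$$\sum_iu_i(w)\langle w,z_i\rangle^2z_i=-av_e-bv_d .$$
Under $\dot w=\sum_iu_i(w)V_i(w)$, the component $w_\perp$ is constant, and
$$\dot a=-a+A(w)a^2,\qquad\dot b=-b+B(w)b^2$$
with smooth $A,B\ge0$. Both coordinates stay negative and increase to $0$. The trajectory stays in a compact rectangle in $L\setminus\{0\}$ and tends to $w_\perp\in E\cap G\subset\mathcal C$. So it enters the open set $\mathcal C$ in finite time, and by Lemma B.2 so does a word. ∎

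### A.3 Proofs of Theorem 3.4, part 2, and Theorem 3.6

We keep $\sigma_p=1$ and the notation of (4).

**Too few examples.** Let $N\le(2-\varepsilon)d$. Apply Lemma B.4 to the projections of the $z_i$ onto $E$. W.h.p. some nonzero $v\in E$ has $\langle z_i,v\rangle\ge0$ for all $i$. By (1) and (4), $\sum_j\langle w_j,v\rangle$ never decreases. From every initialization, an open half-space of targets is therefore unreachable.

For the other obstructions we may assume $N\ge d$ and (E1). Let $(v,v')$ be $(v_d,v_e)$ or $(v_e,v_d)$, and define the closed convex cone
$$\mathcal K_v=\big\{w:\ \|P_Ew\|\le c_N\langle w,v\rangle,\ \ |\langle w,v'\rangle|\le c_N^{3/2}\langle w,v\rangle\big\}.$$
It has nonempty interior.

**Lemma A.6.** *Let $\bar V=\sum_iu_iV_i$ be a convex combination. Put $\bar\gamma=\beta_d^3$ if $v=v_d$, and $\bar\gamma=\beta_e^3\sum_{i\text{ fast}}u_i$ if $v=v_e$. If $\bar\gamma\ge(4+\varepsilon)c_N$ and $d$ is large, then $\bar V(w)\in\operatorname{int}\mathcal K_v$ for every nonzero $w\in-\mathcal K_v$.*

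*Proof.* Put $h=|\langle w,v\rangle|>0$. By (E1), $|\langle w,z_i\rangle|\le(2+o(1))c_Nh$ for all $i$. Hence
$$\langle\bar V(w),v\rangle\ge(4+\varepsilon-o(1))c_Nh^2,\qquad\|P_E\bar V(w)\|\le(4+o(1))c_N^2h^2,\qquad|\langle\bar V(w),v'\rangle|=O(c_N^3)h^2 .$$
Both inequalities defining $\mathcal K_v$ hold strictly. ∎

We use this through the following observation. Suppose that, whenever all filters lie in $-\mathcal K_v$, each nonzero filter has velocity in $\operatorname{int}\mathcal K_v$ in every allowed stage. Then no schedule enters $(-\mathcal K_v)^J$ from outside.

Indeed, at a first entrance time $t_0>0$, each nonzero filter would satisfy
$$w_j(t_0-\delta)=w_j(t_0)-\delta\big(\dot w_j(t_0^-)+o(1)\big)\in-\mathcal K_v$$
for small $\delta$. A zero filter is zero at all times. This contradicts the choice of $t_0$. Both $(-\mathcal K_v)^J$ and its complement have interior points, so universality fails.

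**A strong slow feature.** If $\beta_d\ge(1+\varepsilon)\beta^\star$, then $\beta_d^3\ge(4+\varepsilon)c_N$. By (1) and Lemma A.6, the observation applies with $v=v_d$. This completes the proof of Theorem 3.4. ∎

**Theorem 3.6, part 1.** Consider $s$ stages with weights $\pi^{(r)}$ and durations $t_r$. The endpoint is a locally Lipschitz function of $(t_1\pi^{(1)},\dots,t_s\pi^{(s)})\in[0,\infty)^{sN}$. Its image in $\mathbb R^{Jd}$ is null when $sN<Jd$. ∎

**Theorem 3.6, part 2.** The assumption on $k$ gives $\alpha\beta_e^3\ge15kc_N$. Suppose all filters lie in $-\mathcal K_{v_e}$. For a fast example $i$,
$$g_i(w_j)\le\big(-\beta_e^3+O(c_N^3)\big)|\langle w_j,v_e\rangle|^3\le0,$$
so $\ell_i\ge1/2$. W.h.p. at least $2\alpha N/3$ examples are fast, and each has $\pi_i\ge1/(kN)$. Their share of $\sum_i\pi_i\ell_i$ is thus at least $\alpha/(3k)$. Lemma A.6 applies with $\bar\gamma\ge5c_N$, and so does the observation, with $v=v_e$. ∎

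### A.4 Proofs of Corollary 3.5 and Proposition 3.7

**Corollary 3.5.** Theorems 3.3 and 3.4 give a pure schedule ending within $\delta/2$ of a reordering of the target. Replace a stage of duration $t$ by $\lfloor t/\eta\rfloor$ SGD steps of size $\eta$ on its example. This is Euler's method for a smooth field on a bounded time interval, so the endpoint converges as $\eta\to0$.

For the target whose filters all equal $v_d$, a test example has $yf=J(\beta_d^3+\langle y\xi,v_d\rangle^3)$. Its test error is $\Pr[\mathcal N(0,1)>\beta_d\sqrt d/\sigma_p]=o(1)$. The negative of this target has error $1-o(1)$. The error is continuous at both targets, because $f\ne0$ almost surely. ∎

**Proposition 3.7.** Under any schedule, orthogonality gives $\dot b_j=\mu(t)b_j^2$ with $\mu$ common to all filters. This remains true if $\beta_d$ varies. All the numbers $1/b_j$ therefore shift by the same amount, and
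$$\Delta(W)=\max_j1/b_j-\min_j1/b_j$$
is conserved.

Under SAM, the $v_d$-component of $\nabla_{w_j}\mathcal L$ is a common negative multiple of $b_j^2$. The perturbed coordinate is thus $b_j-\kappa b_j^2$ for a common $\kappa(t)>0$. The perturbation has norm $\rho$, so $\kappa b_j^2\le\rho$. Hence, for a common $\tilde\mu(t)>0$,
$$\dot b_j=\tilde\mu\,b_j^2(1-\kappa b_j)^2,\qquad\frac d{dt}\frac1{b_j}=-\tilde\mu\,(1-\kappa b_j)^2 .$$
All $b_j$ solve the same scalar equation, so their signs and their order are preserved. They are nondecreasing, so $\max_jb_j\ge\rho$ at all times. It follows that $\kappa b_j\le1$ for every $j$.

The numbers $(1-\kappa b_j)^2$ are therefore distinct. The indices attaining the maximum and minimum in $\Delta$ do not change, so $\dot\Delta$ is continuous and never zero. At every positive time, $\Delta$ thus differs from its initial value. Since $\Delta$ is invariant under reordering and continuous where all $b_j\ne0$, the claim follows. ∎

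## B Auxiliary Lemmas

**Lemma B.1 (Lifetimes).** *For each $i$:*

*(a) $\tau_i(w)\ge1/(M\|w\|)$. If $\tau_i(w)<\infty$, then $\phi_i^t(w)\to\infty$ as $t\uparrow\tau_i(w)$.*

*(b) $\tau_i$ is finite and continuous on $\{g_i>0\}$.*

*(c) For each finite $t$, the set $\{\tau_i=t\}$ is null.*

*Proof.* Part (a) follows from $\|V_i(w)\|\le M\|w\|^2$ and the continuation theorem for ODEs.

For (b), Euler's identity gives $\langle w,V_i(w)\rangle=g_i(w)$. Along the flow,
$$\frac d{dt}\|w\|=\frac{g_i}{\|w\|},\qquad\dot g_i=3\|V_i\|^2\ge\frac{3g_i^2}{\|w\|^2}.$$
So $g_i/\|w\|^3$ is nondecreasing when positive. If its initial value is $\kappa>0$, then $\frac d{dt}\|w\|\ge\kappa\|w\|^2$, and $\tau_i(w)\le\|w\|^2/g_i(w)$.

Lifetimes are lower semicontinuous. For $t<\tau_i(w)$, applying the last bound at time $t$ gives
$$\limsup_{w'\to w}\tau_i(w')\le t+\frac1{\kappa\|\phi_i^t(w)\|}.$$
Letting $t\uparrow\tau_i(w)$ proves upper semicontinuity.

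For (c), the set is measurable, and by scaling it meets each ray from the origin at most once. ∎

**Lemma B.2 (Splitting).** *If $\dot w=\sum_iu_i(t)V_i(w)$ on $[0,T]$ with continuous $u_i\ge0$, then words take $w(0)$ arbitrarily close to $w(T)$.*

*Proof.* Divide $[0,T]$ into intervals of length $h$. On each, apply $V_1,\dots,V_N$ in turn, for times equal to the integrals of the $u_i$ over that interval. On a compact neighborhood of the trajectory, the error per interval is $O(h^2)$. Gronwall's inequality bounds the total error by $O(h)$. ∎

**Lemma B.3 (Smooth selection).** *Let $Y_1,\dots,Y_N$ and $H$ be smooth vector fields on an open set, and let the $Y_i$ positively span $\mathbb R^d$ at every point. Then $H=\sum_iu_iY_i$ for some smooth functions $u_i\ge0$.*

*Proof.* At a given point, write $H-\sum_iY_i$ as a nonnegative combination. This gives a solution with all $u_i\ge1$. Choose a basis among the $Y_i$, freeze the other coefficients, and solve for the basis coefficients. The solution is smooth and positive nearby. Combine these local solutions with a partition of unity. ∎

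**Lemma B.4** (Wendel [14]). *The probability that $m$ independent standard Gaussian vectors in $\mathbb R^n$ lie in a common closed half-space bounded by a hyperplane through the origin is $\Pr[\mathrm{Bin}(m-1,1/2)\le n-1]$. Otherwise they positively span $\mathbb R^n$.*

**Lemma B.5** (Nagano–Sussmann; Krener. See [15, Chapter 5, and Theorem 8.1 with its proof]). *Consider a family of analytic vector fields on $\mathbb R^n$. Its Lie rank at a point is the dimension of the span there of the fields and their iterated brackets.*

*(a) The orbit of a point under forward and backward flows is an immersed submanifold. Its tangent space at each point equals that span.*

*(b) If the Lie rank at a point is $n$, then the endpoints of compositions of at most $n$ forward flows from that point contain a nonempty open set.*
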